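# Lower Bounds for Strategy Proof Facility Location with Unequal Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

When facilities on a line have identical capacities and none to spare, a strategy proof mechanism can approximate the optimal maximum distance within a factor of 2. Walsh (2020) asked what happens when two capacities differ, and left a gap between 2 and 4. We first show that the mechanism behind the published bound of 4 can be manipulated. We give a replacement that attains 4 and is anonymous, strategy proof and envy free, meaning that every agent is served by a nearest facility. We then prove two lower bounds for deterministic, strategy proof and envy free mechanisms with no spare capacity. With two capacities that are at least 2 and differ by at least 2, the ratio 4 is optimal. With three facilities of capacities 2, 2 and 4, no bounded ratio is possible. Finally, we drop envy freeness. With sufficiently many facilities of capacity 4 and two of capacity 2, every deterministic strategy proof mechanism has ratio at least 3 − ε, and at least 4 − ε if it is anonymous. For randomized mechanisms the bound is 2 − ε, which is tight.

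## Introduction

Facilities such as schools and clinics come in different sizes. A planner must then decide which neighbourhood gets the large facility and which gets the small one. This decision is discrete, and an agent near the point where it changes can try to tip it by misreporting. We measure the welfare that must be given up to prevent this.

Aziz et al. (2020) introduced the model and proposed the ExtendedEndPoint mechanism for two facilities of arbitrary capacity. Its approximation ratios are 4 for the maximum distance and $3n/2$ for the total distance. Walsh (2020) studied lower bounds for unequal capacities and posed both remaining gaps as open problems. Auricchio, Wang and Zhang (2024) obtained the optimal ratio of 2 for the maximum distance in two settings: identical facilities with no spare capacity, and two facilities that can each serve $\lfloor n/2\rfloor$ agents. We know of no earlier lower bound above 2 for this objective, whatever the capacities.

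We show that unequal capacities force a larger ratio. Our lower bounds on the maximum distance for two and three facilities assume envy freeness, a property of every published deterministic mechanism with a bounded ratio that we know of in this model. Our lower bounds for many facilities do not need it.

## Formal Background

There are $n$ agents at locations $x_1,\dots,x_n$ on the real line, and facilities whose capacities sum to at least $n$. There is *no spare capacity* if the sum is exactly $n$. A mechanism maps the reported locations to a location for each facility and an assignment of agents that respects the capacities. An agent is *served at* $y$ if its facility is located at $y$. Mechanisms are deterministic unless we say otherwise.

A mechanism is *strategy proof* if no agent can be served strictly closer to its true location by misreporting. An agent who misreports must still use the facility assigned to it. The lower bounds of Fotakis and Tzamos (2014), in which agents may use any facility, therefore do not carry over.

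A mechanism is *anonymous* if permuting the reports leaves unchanged the multiset of pairs (report, location at which that report is served). It is *envy free* if every agent is assigned to a facility nearest its report.

A mechanism has *ratio* $\rho$ for the maximum (total) distance if its maximum (total) distance is always at most $\rho$ times the optimum. An unqualified ratio refers to the maximum distance. The ratio is *bounded* if some finite $\rho$ works for the given $n$ and capacities. The two objectives are within a factor of $n$, so boundedness does not depend on which we use.

We use the standard tool of option sets (Barberà and Peleg 1990; Lu et al. 2010; Fotakis and Tzamos 2014). With capacities, some care is needed in applying it to groups. Fix an interval $I$ and the reports of all agents outside a set $G$. Suppose that the members of $G$ are served at one common location whenever they all report in $I$. This is automatic if $G$ is a single agent. The *option set* of $G$ is the closure of the set of these common locations. A *hole* is a maximal open interval disjoint from the option set.

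**Proposition 1.** *Let the mechanism be strategy proof and let $G$ be as above. If all members of $G$ report $s\in I$, they are served at an option $y$ nearest to $s$. If they move to a point of $I$ between $s$ and $y$ inclusive, they are still served at $y$.*

**Proof:** Start from any reports in $I$ and change them to $s$ one at a time. By strategy proofness, no change increases the distance from $s$ to the common location. This gives the first claim. For the second, $y$ is the unique nearest option to every point between $s$ and $y$ other than $s$. ⋄

We call the second claim *moving towards the facility*.

**Proposition 2.** *Let the mechanism be strategy proof. Fix an interval $J$ and all reports outside two disjoint groups $P$ and $Q$. Suppose each group is served at a common location whenever both report in $J$ with all of $P$ strictly left of all of $Q$. Suppose also that when $P$ reports $p$ and $Q$ reports $q>p$ in $J$, both are served at a point $g(p,q)\in[p,q]$. If $g(p,q)=p$ for one pair, then $g(p',q')=p'$ for all $p',q'\in J$ with $p\le p'<q'$.*

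**Proof:** Keep $P$ at $p$. The option set of $Q$ has a hole $(p,v)$. If $g(p,q')\ne p$ then $v\le q'$. When $Q$ reports slightly less than $v$, it is then served at $v$, to the right of both groups. This is impossible, so $g(p,q')=p$.

Now keep $Q$ at $q'$, so that $p$ is an option of $P$. If $g(p',q')\neq p'$, then $p'$ lies in a hole whose left end is some $u\ge p$. When $P$ reports slightly more than $u$, it is served at $u$, to the left of both groups. This is also impossible. ⋄

The next observation appears for anonymous mechanisms in Auricchio, Wang and Zhang (2024).

**Proposition 3.** *If a mechanism is envy free, or is anonymous and strategy proof, then agents at the same location travel the same distance.*

**Proof:** The envy free case is immediate. Otherwise, let $i$ and $j$ be at $s$, and let $i$ travel $d$. Choose $s'$ different from every report. If $i$ reports $s'$, strategy proofness ensures that it is served within $d+|s-s'|$ of $s'$. By anonymity, the same holds if $j$ reports $s'$ instead. Hence $j$, when truthful, travels at most $d+2|s-s'|$. Let $s'$ tend to $s$, and then exchange $i$ and $j$. ⋄

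## A Mechanism for Two Facilities

With two facilities, we write $C\ge c$ for the capacities of the large and small facility. We first need an upper bound, since the published one fails when the capacities differ.

**Example 1 (ExtendedEndPoint is not strategy proof).** Take $C=4$, $c=2$ and agents at $0,0,49,90,90,100$. Three agents lie in each half of $[0,100]$, so Case 3 of the definition in Aziz et al. (2020) and Walsh (2020) applies. The large facility is at 0. The small one is at $2\cdot 90-0=180$ and serves the two rightmost agents. The agent at 100 travels 80.

Suppose this agent reports 96. Now two agents lie in the left half and four in the right half. The facilities exchange roles and Case 1 applies. They are located at 0 and 96, and the agent travels 4.

If $n\le 2c+1$, the Extended InnerGap mechanism of Auricchio, Wang and Zhang (2024) has ratio 2. For $n\ge 2c+1$, with or without spare capacity, we propose the **MedianAnchor** mechanism.

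Sort the reports and choose coordinates so that the median $x_{\lceil n/2\rceil}$ is 0. Locate the large facility at 0. Let
$$t=\max(1,n-C),\qquad \ell=-x_t,\qquad r=x_{n+1-t},\qquad q=x_{n-c}.$$
If $r\ge\ell$, locate the small facility at
$$s=\max(r,\,2\ell,\,2q).$$
It serves the $\max(t,j)$ rightmost agents, where $j$ is the number of agents strictly right of $s/2$. If $r<\ell$, apply the mirror image of this rule.

Since $q\le s/2\le r$, we have $j\le c$, and the $t$ rightmost agents are at or beyond $s/2$. The assignment therefore respects the capacities and is envy free. It is also anonymous. Pushing a facility outwards until an agent is indifferent is an idea from Aziz et al. (2020). Auricchio, Wang and Zhang (2024) combine it with a median for identical facilities. The term $2\ell$ is what makes the choice of side strategy proof.

**Theorem 1.** *With two facilities and $n\ge 2c+1$, MedianAnchor is strategy proof. Its ratio for the maximum distance is at most 4, and at most 2 if $c=1$. If $n\ge 2c+3$, its ratio for the total distance is at most $c+1$.*

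**Proof:** *Strategy proofness.* An agent at the median travels 0. Consider an agent at $x>0$; the case $x<0$ is handled in the same way. When truthful it travels at most $x$, so it can gain only by being served right of 0. A report $x'<0$ puts the median in $[x',0]$, and then the facility nearest $x'$ is not right of 0.

A report $x'\ge0$ changes neither the median nor $\ell$. Suppose it leads to the agent being served by the small facility at $s'>0$. Let $o_j$ be the $j$th largest of the other reports, with $o_0=\infty$. When the agent reports $w$, the value $r(w)$ is the point of $[o_t,o_{t-1}]$ nearest $w$. If $w\ge o_c$, then $q=o_c$.

The users of the small facility are among the $c$ rightmost agents, so $x'\ge o_c$. Writing $\sigma=2\max(\ell,o_c)$, we get
$$s'=\max(r(x'),\sigma)\in T:=[\max(o_t,\sigma),\ \max(o_{t-1},\sigma)].$$
If $x\le\sigma/2$, then $s'$ is no closer to $x$ than 0 is. Otherwise $x>\ell$ and $x>o_c$. Then either $r(x)\ge x>\ell$ or $r(x)=o_{t-1}\ge r(x')$. In both cases the truthful report also sends the small facility to the right. Its location is $\max(r(x),\sigma)$, the point of $T$ nearest $x$. As the truthful agent is served by a nearest facility, the misreport gains nothing.

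*Maximum distance.* Given the facility locations and loads, assigning agents from left to right minimizes both objectives. So for either objective there is an optimal solution in which the small facility serves a set $H$ of leftmost or rightmost agents, with $t\le|H|\le c$. The set $G$ of remaining agents contains the median. Let $d_G$ and $d_H$ be the diameters of these sets. By symmetry, suppose $r\ge\ell$.

Each $i\in G$ travels at most $|x_i|\le d_G$. We claim that each member of $H$ travels at most $d_G+d_H$. If $H$ is on the left, then $\ell\le r\le d_G$, and every member of $H$ is within $d_H$ of $-\ell$. If $H$ is on the right, then $0\le s-r\le\max(\ell,q)\le d_G$, and every member of $H$ is within $d_H$ of $r$. This proves the claim.

The optimal maximum distance is $\max(d_G,d_H)/2$, which gives the ratio 4. If $c=1$ then $d_H=0$, which gives the ratio 2.

*Total distance.* The mechanism's total is at most $\sum_{i\in G}|x_i|+c\,d_G+c\,d_H$. For $w\ne0$ strictly inside the interval spanned by $G$, let $j\ge1$ count the members of $G$ strictly beyond $w$ as seen from 0. Let $j'=|G|-j$. Integrating over this interval,
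$$\sum_{i\in G}|x_i|+c\,d_G=\int (j+c)\,dw.$$
The optimal total is at least $\int\min(j,j')\,dw+d_H$.

We have $j\le\lfloor n/2\rfloor$, so $j'\ge\lceil n/2\rceil-c\ge\max(2,j-c)$. Hence $j+c\le j'+2c\le(c+1)j'$. Also $j+c\le(c+1)j$. The ratio $c+1$ follows. ⋄

## Two Facilities: The Middle Group

MedianAnchor keeps the large facility on the middle agents, even when shifting it would help the agents further out. We now show that every strategy proof and envy free mechanism with a bounded ratio must do the same on certain profiles. Anonymity is not assumed.

**Theorem 2.** *Consider two facilities with $C\ge c+2$ and no spare capacity, and reports restricted to any fixed interval. Let a mechanism be strategy proof and envy free, with a bounded ratio. If $c$ agents report $L$, $C-c$ agents report $z$, and $c$ agents report $R$, where $L<z<R$, then the agents at $z$ are served at $z$.*

**Proof:** Call the three groups $A$, $M$ and $B$, and write $(L,z,R)$ for such a profile. We only use profiles in which all of $A$ is strictly left of all of $M$, and all of $M$ is strictly left of all of $B$.

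If the facilities are at different locations, envy freeness means that their midpoint weakly separates their users. As there is no spare capacity, the left facility serves exactly $A$ or exactly $A\cup M$. So in every case the groups are served at common locations $y_A,y_M,y_B$, with $y_M\in\{y_A,y_B\}$. Proposition 1 therefore applies to each group.

Let $S(L,R)$ be the option set of $M$, over reports in $(L,R)$, when $A$ is at $L$ and $B$ is at $R$. We must show that $S(L,R)=[L,R]$.

*Step 1: consequences of the bounded ratio $\rho$.* In the profile $(L,z,R)$, nobody travels more than $\rho\min(z-L,R-z)$.

If $y_A=y_M$, then this location lies in $[L,z]$. Otherwise one of $A$ and $M$ could move towards the facility until arbitrarily near the other group, while its distance stayed bounded away from 0. Likewise, if $y_M=y_B$, this location lies in $[z,R]$.

Let $\delta=1/(2\rho+1)$. If $y_M=y_B$, then $R-z\le2\rho(z-L)$. Hence
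$$z<L+\delta(R-L)\quad\Longrightarrow\quad y_A=y_M\in[L,z].\tag{1}$$
The mirror image of (1) also holds. Letting $z$ tend to $L$ and to $R$ shows that $L,R\in S(L,R)$.

Moreover $S(L,R)\subseteq[L,R]$. For if $M$ could obtain a location outside $[L,R]$, its members could move towards that location one at a time until their reports agreed. This would contradict the bounds on $y_M$ above.

Call $(L,R)$ *left sticky* if $y_M=L$ in some profile $(L,z,R)$. The same then holds for every smaller $z>L$. Define *right sticky* symmetrically.

*Step 2: if $S(L,R)$ has a hole $(u,v)\subseteq[L,R]$, then $(u,R)$ is left sticky and $(L,v)$ is right sticky.* Take $z$ slightly above $u$, with $z<u+\delta(R-u)$. In $(L,z,R)$ we have $y_M=u<z$. By Step 1, $y_M\ne y_B$, so $y_A=u$. Move $A$ towards the facility, to $u$. It is still served at $u$, and by (1) so is $M$. The other claim is symmetric.

*Step 3: if $(L,R)$ is left sticky, so is $(s,R)$ for every $s\in[L,R)$.* Let $J=[L,L+\delta(R-L))$. Any $s<z$ in $J$ satisfy $z<s+\delta(R-s)$. By (1), Proposition 2 applies to $A$ and $M$ on $J$. It gives $y_A=y_M=s$ in $(s,z,R)$ for all $s<z$ in $J$. Thus $(s,R)$ is left sticky for every $s\in J$.

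We can repeat the argument from any such $s$. The remaining distance to $R$ shrinks geometrically, so we reach all of $[L,R)$. We have in fact shown that, when $(L,R)$ is left sticky,
$$y_A=y_M=s\ \text{ in }(s,z,R)\quad\text{whenever } L\le s<z<s+\delta(R-s).\tag{2}$$

*Step 4: a hole yields an interval in which every pair is both left and right sticky.* Suppose the theorem fails, so that some option set has a hole as in Step 2. Then some pair $(L,v)$ is right sticky.

Take any $R\in(L,v]$. By the mirror image of (2), $S(L,R)$ has a hole $(u,R)$ with $u\le R-\delta(R-L)$. By Steps 2 and 3, $(s,R)$ is left sticky for all $s\in[u,R)$. Put $w=v-\delta(v-L)$. Since $u\le w$ for every such $R$, all pairs in $[w,v]$ are left sticky.

Now apply the mirror image of this argument to the left sticky pair $(w,v)$. All pairs in $K=[w,w+\delta(v-w)]$ are right sticky as well.

*Step 5: $S(L,R)=\{L,R\}$ for all $L<R$ in $K$.* Consider any profile $(L,z,R)$. By (2), $A$ can be served at a point $s\in(L,z)$ by reporting $s$ close enough to $z$. So $y_A<z$ by Proposition 1. Symmetrically, $y_B>z$. Hence $y_M\ne z$, and $z$ is not an option of $M$.

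*Step 6: a manipulation.* Choose coordinates so that $K=[-1,1]$. Put $A$ at $-1$ and $B$ at 1. Since $|M|\ge2$, we can split $M$ into nonempty groups $P$ at $-0.1$ and $Q$ at $0.1$. By Step 5, $y_M\in\{-1,1\}$. By symmetry, suppose $y_M=-1$.

Move $Q$ to $0.5$. We still have $y_M=-1$, since otherwise $Q$ at $0.1$ would have had the nearer option 1. Envy freeness for $Q$ means that no facility lies in $(-1,2)$. So the members of $B$ travel at least 1.

Now let $B$ report $0.7$. By Step 5, $y_M\in\{-1,0.7\}$. If $y_M=-1$, we could move $Q$ towards the facility, to $-0.1$. All of $M$ would then report $-0.1$ and be served at $-1$, although the option $0.7$ is nearer. So there is a facility at $0.7$, and by envy freeness $B$ is served there. Thus $B$ had an option at distance $0.3$, contradicting Proposition 1. ⋄

## Welfare Bounds for Two Facilities

Theorem 2 leaves one outer group served at the middle. We now move one member of that group further out and show that the mechanism cannot follow it.

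**Theorem 3.** *With two facilities, $c\ge2$, $C\ge c+2$ and no spare capacity, every strategy proof and envy free mechanism has ratio at least 4 for the maximum distance.*

**Proof:** Suppose the ratio is less than $4-2\varepsilon$, where $0<\varepsilon<1$. Put groups $A$, $M$ and $B$ as above at $-1$, 0 and 1. By Theorem 2, $M$ is served at 0. By symmetry, suppose $A$ is too.

Pick two agents $a,b\in A$. For $s,t>0$, let $y(s,t)$ be the common location serving $A$ when $a$ reports $-s$, $b$ reports $-t$, and all other reports are unchanged. Moving $b$ towards the facility gives $y(1,t)=0$ for all $t\le1$.

We claim that $y(2-\varepsilon,\varepsilon)=0$. If not, then with $b$ at $-\varepsilon$, the option set of $a$ has a hole $(-2\theta,0)$ for some finite $\theta\ge1$. For $s$ slightly above $\theta$, we have $y(s,\varepsilon)=-2\theta$, so $b$ travels $2\theta-\varepsilon$. The optimum is at most $s/2$, obtained by giving the small facility to $B$. Letting $s$ tend to $\theta$ shows that the ratio is at least $4-2\varepsilon/\theta\ge4-2\varepsilon$. This contradiction proves the claim.

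Now let $y=y(2-\varepsilon,1-\varepsilon)$. By the claim, $b$ has the option 0, so $y\in[-2+2\varepsilon,0]$. Since $y(1,1-\varepsilon)=0$, strategy proofness for $a$ at $-1$ gives $y\notin(-2,0)$. Hence $y=0$, and $a$ travels $2-\varepsilon$.

But $A$ lies in $[-2+\varepsilon,-1+\varepsilon]$ and everyone else lies in $[0,1]$, so the optimum is at most $1/2$. The ratio is at least $4-2\varepsilon$, a contradiction. ⋄

MedianAnchor is therefore optimal among envy free mechanisms in this setting. Both conditions on the capacities are needed. Ratio 2 is achieved by MedianAnchor when $c=1$, and by Extended InnerGap when $C\le c+1$.

For the total distance, the argument that Auricchio, Wang and Zhang (2024, Theorem 7) use for identical facilities gives a matching bound.

**Theorem 4.** *With two facilities and $n\ge2c+3$, the best ratio for the total distance among anonymous and strategy proof mechanisms is exactly $c+1$. The same holds among envy free and strategy proof mechanisms.*

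**Proof:** Theorem 1 gives the upper bound. For the lower bound, put $c+1$ agents at 0 and the rest at 1. The optimal total is at most 1. The large facility, located at some $y$, must serve an agent from each location. By Proposition 3, the total is at least $(c+1)(|y|+|1-y|)\ge c+1$. ⋄

Theorem 11 of Walsh (2020) states a lower bound of $n-c-1$ for capacities $c$ and $n-c$. Theorem 1 shows that this statement does not hold when $n\ge2c+3$.

## Three Facilities

Walsh (2020) argues against anonymous, Pareto optimal and strategy proof mechanisms for three facilities by pairing the middle facility with each neighbour in turn. The two pairings demand different locations for it. Theorem 2 lets us follow this plan with envy freeness and a bounded ratio in place of anonymity and Pareto optimality.

**Theorem 5.** *Consider three facilities with no spare capacity, whose capacities $c,c',C$ satisfy $\max(c,c')+2\le C\le c+c'$. No strategy proof and envy free mechanism has a bounded ratio for the maximum or total distance. In particular, this holds for eight agents and capacities 2, 2 and 4.*

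**Proof:** Suppose such a mechanism exists. Divide the agents into groups $E,P,Z,Q,F$ of sizes
$$c,\qquad C-c,\qquad c+c'-C,\qquad C-c',\qquad c'.$$
The group $Z$ may be empty. Note that $|Z\cup Q|=c$ and $|P\cup Z|=c'$.

Fix $F$ at 1 and restrict everyone else to $[0,\gamma]$. If $\gamma>0$ is small enough, the bounded ratio prevents a member of $F$ from sharing a facility with anyone outside $F$. As there is no spare capacity, $F$ receives one facility of capacity $c'$. The other agents face a strategy proof and envy free mechanism with capacities $c$ and $C$. Its ratio is bounded, because the optimum of the whole problem is at most the optimum of this smaller one. Theorem 2 gives (i) below, and the mirror argument gives (ii). In both, $E$ is at 0 and $F$ is at 1.

(i) If $P$ is at $p$ and $Z\cup Q$ is at $q$, with $0<p<q\le\gamma$, then $P$ is served at $p$.

(ii) If $P\cup Z$ is at $p$ and $Q$ is at $q$, with $1-\gamma\le p<q<1$, then $Q$ is served at $q$.

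Keep $E$ at 0 and $F$ at 1. Let the $C$ middle agents report in an interval $J\subseteq[\gamma/2,1-\gamma/2]$ of length $\beta<\gamma/2$. The optimum is at most $\beta/2$. So for small enough $\beta$, independent of $J$, no facility serves two of the three clusters. Each cluster then has exactly one facility.

The middle facility lies in the interval spanned by its users. Otherwise we could move them towards it until their reports agreed, making the optimum 0 while they travelled a positive distance.

Proposition 2 thus applies to $P$ and $Z\cup Q$ on every such $J$. By (i), $g(p,q)=p$ for $p=\gamma/2$ and $q$ slightly larger. Apply Proposition 2 along a finite chain of overlapping intervals, from left to right. We obtain $g(p,q)=p$ for $q=1-\gamma/2$ and $p$ slightly smaller.

However, by (ii), the middle facility is at $q$ when $Z$ is at $p$. It stays there as $Z$ moves towards it, to $q$. Hence $g(p,q)=q$, a contradiction. ⋄

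The impossibility extends to any larger number of facilities. Add facilities that each have capacity above $c+c'+C$, and fill them with new agents at one distant point. The original agents, who report in $[0,1]$ throughout, must then use the original three facilities.

We contrast this with identical capacities and no spare capacity. There, the Propagating Median mechanism is strategy proof and envy free with ratio 2, for any number of facilities (Auricchio, Wang and Zhang 2024).

## Many Facilities

We now drop envy freeness. Throughout this section there are $4k$ agents, $k-1$ facilities of capacity 4, and two facilities of capacity 2, where $k\ge2$.

We place the agents in $k$ distant *regions* of four agents each. If no facility serves two regions, then exactly one region is *split* between the two small facilities, and every other region has a single facility. Every agent shares its facility with another agent of its region. Many regions would gain from being split, but only one can be.

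**Theorem 6.** *For every $\varepsilon>0$ and all sufficiently large $k$, every deterministic strategy proof mechanism for these capacities has ratio at least $3-\varepsilon$ for the maximum distance. If it is anonymous, its ratio is at least $4-\varepsilon$.*

**Proof:** We may assume the ratio is less than 4. Let $\eta\le\varepsilon/4$ be the reciprocal of a positive even integer. Centre the regions 100 apart, and measure each agent's location from its centre. All reports below are within 4 of the centre. So nobody travels more than 16, and no facility serves two regions.

*Finding a region that is not split.* Let $X$ be the finite set of configurations of four labelled agents that have diameter at most 1 and use only multiples of $\eta$ in $[-1,1]$. Take $k>|X|$. A *line* in $X^k$ is obtained by choosing one region to vary and fixing the configurations of all the others. There are $k|X|^{k-1}$ lines.

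For each profile in $X^k$, mark the line through it along which its split region varies. This marks at most $|X|^k$ lines, so some line is unmarked. Fix the other regions as on this line. The varying region then has a single facility for every configuration in $X$.

From now on we move only agents of this region. The optimum is at most $\max(1,d)/2$ if the region has diameter $d$. It is at most $1/2$ if the region divides into two pairs, each of diameter at most 1.

*Finding a lopsided configuration.* Divide the region into two pairs. For each multiple $z$ of $\eta$ in $[0,1]$, put one pair at $z-1$ and the other at $z$. Let $y_z$ be the location of their facility.

Suppose that $y_z\in[z-1+\eta,z-\eta]$ for every $z$. In configuration $z<1$, move the left pair right by $\eta$. In configuration $z+\eta$, move the right pair left by $\eta$. Made one agent at a time, these moves stay in $X$ and go towards the facility. They end in the same configuration, so $y_z=y_{z+\eta}$. This contradicts $y_0<0<y_1$.

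So some $y_z$ lies outside its interval. After translating, and reflecting if necessary, we have agents $a$ and $b$ at $-1$, the other two at 0, and the facility at some $y>-\eta$. In these coordinates, the region has a single facility whenever all four report multiples of $\eta$ in $[-1,0]$.

*The general bound.* Move $b$ towards the facility, to $-1/2$. The facility stays at $y$. Now move $a$ to $-3/2$, and let it be served at $y'$. Strategy proofness for $a$ at $-1$ gives $|y'+1|>1-\eta$.

If $y'>-\eta$, then $a$ travels more than $3/2-\eta$. Otherwise $y'<-2+\eta$, and an agent sharing with $a$ travels more than $3/2-\eta$. The optimum is at most $1/2$, so the ratio exceeds $3-2\eta$.

*The anonymous bound.* Suppose the mechanism is anonymous, with ratio less than $4-4\eta$. Let $y^*$ be the location of the facility when $a$ is at $-1$ and the other three agents are at 0. Since $b$ has the option $y$, we have $|y^*|\le|y|$. If $y\ge0$, then $y^*=y$ by Proposition 1. In either case $y^*>-\eta$.

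Move $a$ to $-2+\eta$. We claim that it is still served at $y^*$. Otherwise its option set has a hole $(-2\theta-y^*,y^*)$ with $1\le\theta\le2-\eta$. When $a$ is slightly left of $-\theta$, it is served at the left end of this hole. An agent at 0 shares with it and travels more than $2\theta-\eta$. The ratio is then at least $(2\theta-\eta)/(\theta/2)\ge4-2\eta$. This contradiction proves the claim.

So some agent at 0 is served at $y^*$ along with $a$. By Proposition 3, $b$ is served at $y^*$ or $-y^*$. Now move $b$ to $-1+\eta$. By strategy proofness it travels at most $1-\eta+|y|$.

Let $a$ be served at $y'$ in this last profile. If $a$ were at $-1$, it would be served at $y$, since that configuration arises from the lopsided one by moving $b$ towards the facility. Hence $y'\ge y$ or $y'\le-2-y$.

In the first case, $a$ travels more than $2-2\eta$. In the second, the distance from $b$ to $y'$ is at least $1+\eta+y$, which exceeds $1-\eta+|y|$. So $b$ does not share with $a$. An agent at 0 does, and it travels more than $2-\eta$. The optimum is at most $1/2$, so in both cases the ratio exceeds $4-4\eta$, a contradiction. ⋄

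The same capacities determine what randomization can achieve. A randomized mechanism is strategy proof if no misreport lowers an agent's expected distance, and its ratio refers to the expected maximum distance. With one facility, the best ratio is $3/2$ (Procaccia and Tennenholtz 2013). The upper bound below is the Equal Cost mechanism of Fotakis and Tzamos (2013), which adapts directly to capacities. Our contribution is the lower bound.

**Theorem 7.** *With $4k$ agents, $k-1$ facilities of capacity 4 and two of capacity 2, every randomized strategy proof mechanism has ratio at least $2-1/k$. For any capacities, some randomized strategy proof mechanism has ratio at most 2.*

**Proof:** For the lower bound, assume the ratio is finite. Centre the regions $W$ apart, each with agents at $-1/2,0,0,1/2$. The optimum is at most $1/2$. Call an outcome *mixed* if some facility serves two regions. By Markov's inequality, mixed outcomes have probability $o(1)$ as $W\to\infty$.

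In any other outcome, $k-1$ regions have a single facility, and in each of them the two outer agents together travel at least 1. So one of the $2k$ outer agents has expected distance at least $\frac{k-1}{2k}-o(1)$. By symmetry, suppose it is at $1/2$.

Move this agent to 1, and let $Y$ be the location at which it is served. Strategy proofness gives
$$\mathbb E\,|Y-\tfrac12|\ge\frac{k-1}{2k}-o(1).$$
The optimum is still at most $1/2$, by splitting this region. So mixed outcomes still have probability $o(1)$.

In an outcome that is not mixed, the agent shares with someone at or left of 0. The maximum distance is then at least $\max(1-Y,Y)=\frac12+|Y-\frac12|$. In a mixed outcome it is at least $|Y-1|\ge|Y-\frac12|-\frac12$. The expected maximum distance is therefore at least $\frac12+\frac{k-1}{2k}-o(1)$. Letting $W\to\infty$ gives the bound $2-1/k$.

For the upper bound, choose an assignment that respects the capacities and minimizes the largest diameter $D$ of a group. The optimum is $D/2$. Cover each group by an interval of length exactly $D$, and put its facility at a uniformly random end. Nobody travels more than $D$, and every agent has expected distance $D/2$.

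Suppose a misreport changes $D$ to $D'$ and assigns the agent to an interval at distance $e\ge0$ from its true location. The new assignment has diameter at most $D'+e$ on the true profile, so $D\le D'+e$. The agent's expected distance is $e+D'/2\ge D/2$, so it gains nothing. ⋄

## Conclusions

The deterministic ratio of 2 that is available for identical facilities with no spare capacity does not extend to unequal capacities. For envy free mechanisms with no spare capacity, the best ratio for two facilities is exactly 4 when both capacities are at least 2 and differ by at least 2. For three facilities it can be unbounded. Without envy freeness, no deterministic guarantee below 3 holds across all capacities, and none below 4 holds for anonymous mechanisms. For randomized mechanisms, the best guarantee across all capacities is exactly 2.

Our proofs leave two questions open. Can a deterministic mechanism for two facilities beat 4 by sending some agents past a nearer facility? And can such a mechanism achieve a bounded ratio with capacities 2, 2 and 4?
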